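# Approximation Schemes in Polynomial Space for Scheduling Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call an approximation scheme *space-efficient* if its running time is polynomial in the input size and $1/\epsilon$, while its space is polynomial in the input size and $\log(1/\epsilon)$. Lenstra, Shmoys, and Tardos asked in 1987 whether makespan minimization on a fixed number $m$ of unrelated machines has such a scheme. We show that it does, and determine what happens when the jobs have release dates.

With release dates, two unrelated machines still admit a space-efficient scheme. For each $m\ge3$, even with identical machines, such a scheme exists if and only if satisfiability of layered formulas can be decided in polynomial space and in time singly exponential in their width. This would refute a conjecture of Pilipczuk and Wrochna.

The algorithms rest on a general theorem. Consider an acyclic program that adds constants to one counter and compares the counter with constants at any number of points. Its runs can be counted in time almost linear in the magnitude of the constants, apart from a polynomial factor, and in space polynomial in the length of the program. We also obtain a classification of resource-constrained path problems in acyclic networks, whose negative half is conditional on the same conjecture.

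## 1. INTRODUCTION

Most fully polynomial approximation schemes are obtained by rounding the data and filling in a dynamic programming table. Much is known about when this recipe applies [Woeginger 2000], and much less about whether the table has to be stored. The table grows polynomially with $1/\epsilon$, and therefore exponentially with the number of correct digits requested. We study when this expense can be avoided without giving up a fully polynomial running time.

Our setting has $n$ jobs and $m$ machines. Job $j$ runs without interruption on one machine, and takes a positive integer time $p_{ij}$ if that machine is $i$. It may also have a nonnegative integer *release date* $r_j$, before which it cannot start. We wish to minimize the makespan, the time at which the last job ends. The machines are *identical* if $p_{ij}$ does not depend on $i$, and *unrelated* in general. A scheme returns a schedule within a factor $1+\epsilon$ of the optimum. We call it *space-efficient* if, for fixed $m$, its time is polynomial in the input size and $1/\epsilon$, and its space is polynomial in $m$, the input size, and $\log(1/\epsilon)$.

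Without release dates, Horowitz and Sahni [1976] gave a fully polynomial scheme for each fixed $m$, based on a table of load vectors. Jansen and Porkolab [2001] and Jansen and Mastrolilli [2010] gave faster schemes, with running times of the form $(m/\epsilon)^{O(m)}$ times a polynomial. Lenstra, Shmoys, and Tardos [1987] met the space bound above, but their running time contains the factor $(n+1)^{m/\epsilon}$. They asked whether a space-efficient scheme exists.

The closest later work concerns exact algorithms. Lokshtanov and Nederlof [2010] and Kane [2010] solved subset sum and related problems in pseudopolynomial time and small space, by extracting a coefficient from a generating function. Bringmann [2017] and Jin, Vyas, and Williams [2021] refined the method. Rohwedder and Węgrzycki [2025] studied integer programs with few constraints in polynomial space. A multivariate generating function is enough to answer the question of Lenstra, Shmoys, and Tardos affirmatively, although we have not seen this recorded. We claim no new technique for that case alone.

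The generating function method pays a pseudopolynomial factor for each constraint that it enforces. Many dynamic programs, such as that of Lawler and Moore [1969], enforce a new constraint at every stage. Release dates, due dates, and time windows all have this effect. For such programs, the general method available in polynomial space is the recursion of Savitch [1970], which raises the table size to the power $\log n$.

Our main algorithmic result removes this loss for one counter. Any number of intermediate comparisons can be enforced in polynomial space, in time almost linear in the range of the counter. A dominance argument extends the result to two resources with upper bounds at every stage. This gives a space-efficient scheme for two unrelated machines with release dates.

A third machine changes the problem. We show that three identical machines with release dates can simulate dynamic programming over an arbitrary narrow layered formula. A space-efficient scheme for them is then *equivalent* to a general time-space simulation of the kind studied by Allender, Chen, Lou, Papakonstantinou, and Tang [2014] and by Pilipczuk and Wrochna [2018]. This barrier concerns memory, and complements the lower bounds on pseudopolynomial running times of Bringmann, Dürr, and Węgrzycki [2026].

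Several ingredients have precedents. Nederlof, van Leeuwen, and van der Zwaan [2012] replace one interval constraint by equations on truncated numbers. Hierarchically ordered tests on counters appear in the work of Reinhardt [2008]. Pilipczuk and Wrochna [2018] relate small space to computations with a shallow stack. Our reduction turns many inequalities into equations by means of one weighted sum, like the controlling counter of Czerwiński and Orlikowski [2021].

All our algorithms are deterministic. We assume that $1/\epsilon$ is an integer, and we fix a constant $0<\delta\le1$. The notation $\mathrm{poly}(\cdot)$ stands for a polynomial that may depend on $\delta$ but on nothing else.

## 2. A COUNTING THEOREM

A *counter program* is an acyclic directed multigraph with a source and a sink. Each arc carries an addition $y:=y+a$, a test $y\ge a$, or a test $y<a$, where $a$ is an integer depending on the arc. A *run* is a path from source to sink on which every test succeeds when $y$ starts at $0$. The *weight* of the program is one plus the sum of the absolute values of its constants.

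**THEOREM 1 (COUNTING THEOREM).** *The number of runs of a counter program with $N$ arcs and weight $W$ can be computed in time $W^{1+\delta}\,\mathrm{poly}(N,\log W)$ and space $\mathrm{poly}(N,\log W)$.*

*Proof.* We shall store the counter as a vector of digits and postpone all carries. A comparison reads the digits from the top and stops as soon as the answer is known. Consequently, the intervals between readings of one digit are nested inside those of the next lower digit. This nesting allows us to eliminate the digits one at a time by interpolation.

First replace each test with constant $a$ by three arcs, which subtract $a$, compare with $0$, and add $a$. Let $N$ now denote the new number of arcs, and keep the old $W$. Every added constant, and every value of $y$ on a path from the source, is less than $W$ in absolute value. Put

$$B=(2N)^{\lceil 1/\delta\rceil},\qquad D=N(B-1),$$

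and let $L$ be the least positive integer with $B^{L-1}\ge W$. For $|a|<B^L$, write $a=\sum_{k<L}a_kB^k$, where the $a_k$ are the base-$B$ digits of $|a|$ multiplied by the sign of $a$.

*The digit program.* We construct an acyclic program $H$ with registers $z_0,\dots,z_{L-1}$, all initially zero. It has two kinds of arcs:

- $\mathrm{add}(a)$ adds $a_k$ to $z_k$ for every $k$, without carries;
- $\mathrm{read}(k,c)$, where $|c|\le D$, asserts that $z_k=c$ and then sets $z_k$ to zero.

Each original addition of $a$ becomes $\mathrm{add}(a)$. Each test from a node $p$ to a node $q$ becomes a gadget with new nodes $[k,v]$, for $0\le k<L$ and $|v|\le 2NB$. The node $p$ plays the role of $[L,0]$. Call $[k,v]$ *open* if $k\ge1$ and $|v|<N$, and *closed* otherwise.

- From each open node $[k,v]$, and for each $|c|\le D$, there is an arc $\mathrm{read}(k-1,c)$ to $[k-1,Bv+c]$.
- From each closed node $[k,v]$ such that $v$ passes the test and $|v|B^k<B^L$, there is an arc $\mathrm{add}(vB^k)$ to $q$.

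After the old sink we append $L$ bundles of parallel arcs, leading to a new sink. They read $z_{L-1},\dots,z_0$ in this order, with every value $|c|\le D$ permitted. The program $H$ has size $\mathrm{poly}(N,\log W)$.

We claim that the runs correspond bijectively to the source-sink paths of $H$ on which all assertions are true. Every path of $H$ has at most $N$ additions, so $|z_k|\le D$ at all times. Suppose that a gadget is entered with $y=\sum_k z_kB^k$. Exactly one sequence of true assertions leads to a closed node $[k,v]$. At this node the registers $z_k,\dots,z_{L-1}$ are zero, and

$$y=vB^k+\sum_{i<k}z_iB^i,\qquad \Big|\sum_{i<k}z_iB^i\Big|\le N(B^k-1).$$

Either $k=0$ and $y=v$, or $|v|\ge N$ and $y$ has the same sign as $v$. Moreover,

$$|v|B^k<W+NB^{L-1}\le B^L.$$

The exit arc is therefore present exactly when $y$ passes the test, and it restores the equation $y=\sum_k z_kB^k$. The final bundles can be traversed truthfully in exactly one way. This proves the claim.

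*Blocks.* A *block of level $L$* is a single addition arc. For $k<L$, a *block of level $k$* is a path consisting of zero or more blocks of level $k+1$, followed by one reading of $z_k$. By downward induction, a block of level $k$ that starts with $z_k=\dots=z_{L-1}=0$ also ends in that condition. We call the block *valid* if all its assertions are true when it is started in this way. Validity does not depend on the lower registers, since the block does not read them.

In $H$, a reading of $z_k$ with $k<L-1$ is always immediately preceded by a reading of $z_{k+1}$. Also, every source-sink path ends by reading $z_0$. Such a path therefore splits uniquely into blocks of level $0$. To obtain the decomposition, cut after each reading of $z_0$, remove that reading from each piece, cut the remainder after each reading of $z_1$, and so on.

Give $\mathrm{add}(a)$ the monomial $\prod_{i<k}X_i^{a_i}$, and give each reading the monomial $1$. Let $P_k(X_0,\dots,X_{k-1})$ be the matrix whose $(p,q)$ entry is the sum, over all valid blocks of level $k$ from $p$ to $q$, of the product of their monomials. Since $H$ is acyclic, the sum

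$$P_k^*=I+P_k+P_k^2+\cdots$$

is finite. The number of runs is the source-sink entry of $P_0^*$.

A block of level $k<L$ is valid exactly when its blocks of level $k+1$ are valid and its last arc asserts the total amount added to $z_k$. That amount is the exponent of $X_k$. Let $R_{k,c}$ be the adjacency matrix of the arcs $\mathrm{read}(k,c)$, and let $[X_k^c]$ denote coefficient extraction. Then

$$P_k=\sum_{c=-D}^{D}\big([X_k^c]\,P_{k+1}^*\big)\,R_{k,c}.\tag{1}$$

*Evaluation.* Given integers $x_0,\dots,x_{k-1}\in\{1,\dots,2D+1\}$, we compute the rational matrix $P_k^*(x_0,\dots,x_{k-1})$ recursively. For $k=L$ this is done directly from the addition arcs. For $k<L$, we compute and store

$$P_{k+1}^*(x_0,\dots,x_{k-1},x)\qquad\text{for }x=1,\dots,2D+1.$$

All exponents of $X_k$ lie between $-D$ and $D$. After multiplication by $x^D$, interpolation therefore gives all the coefficients in (1). From these we form $P_k$ and then $P_k^*$.

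Each matrix entry is a sum of at most $2^{\mathrm{poly}(N,\log W)}$ monomials, with common denominator $\prod_i x_i^D$. Hence all numbers have $\mathrm{poly}(N,\log W)$ bits. A call uses polynomial time and space apart from its recursive calls, and the recursion has depth $L$. The number of calls is at most

$$2(2D+1)^L\le 2(2NB)^L\le 2B^{(1+\delta)L}\le 2(WB^2)^{1+\delta}.$$

Since $B=\mathrm{poly}(N)$, both bounds follow. □

## 3. APPROXIMATION SCHEMES

A *resource network* is an acyclic directed multigraph with a source and a sink, in which each arc consumes nonnegative integer amounts of $d$ resources. Every resource has a limit at the sink. The first $g$ resources are *monitored*, which means that they also have a limit at every other node. We write $U_i(v)$ for the limit on resource $i$ at $v$. A path from the source is *feasible* if its cumulative consumption respects the limits at all of its nodes. We seek a feasible path to the sink.

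Let $N$ be the number of arcs, let $n\ge1$ bound the number of arcs on a path, and let $W\ge1$ bound all consumptions and limits. Our algorithms for networks will use

$$\text{time }(3nW)^{(1+\delta)d}\,\mathrm{poly}(N,d,\log W)\quad\text{and space }\mathrm{poly}(N,d,\log W).\tag{2}$$

We start with a variant that has time windows.

**LEMMA 1.** *Suppose that resources $2,\dots,d$ are limited only at the sink. At each other node, a path may wait, adding any integer in $[0,W]$ to its consumption of resource 1. This consumption must then lie in a given subinterval of $[0,W]$. The existence of a feasible path to the sink can be decided within the bounds (2).*

*Proof.* Put $K=(n+1)W+1\le 3nW$, and represent the consumptions $u_1,\dots,u_d$ by

$$y=\sum_i u_iK^{d-i}.$$

Each arc becomes an addition. An arbitrary amount in $[0,W]$ can be added to one resource by $O(\log 2W)$ pairs of parallel arcs. We use this device for waiting, and again at the sink to add slack to every resource.

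Resources $2,\dots,d$ never exceed $(n+1)W$, so their fields do not overflow. A window $l\le u_1\le u$ therefore becomes the pair of tests

$$lK^{d-1}\le y<(u+1)K^{d-1}.$$

After the slack has been added, we test that $y$ equals the representation of the sink limits. The resulting counter program has $\mathrm{poly}(N,d,\log W)$ arcs, and its constants are $O(K^d)$. Theorem 1 applies. □

**THEOREM 2.** *If $g\le1$, or if $g=d=2$, then we can find a feasible path to the sink, or decide that there is none, within the bounds (2).*

*Proof.* It suffices to decide existence, since a path can then be found by deleting arcs one at a time. The case $g\le1$ follows from Lemma 1, as waiting is of no use when all windows start at zero.

Let $g=d=2$. Write $R(v)$ for the set of consumption pairs of feasible paths to $v$, and let $\theta(v)$ be the least first coordinate in $R(v)$. Form a modified network as follows. Delete the nodes for which $R(v)$ is empty. At every other node, drop the limit on resource 2, permit waiting, and require

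$$\theta(v)\le u_1\le U_1(v).$$

Let $R'(v)$ be the set of pairs attainable at $v$ after this check. Let $A(v)$ and $A'(v)$ be the sets of pairs that arrive at $v$ in the two networks, before any waiting or checking at $v$.

Call two sets of pairs *equivalent* if each member of either set is coordinatewise at least some member of the other. We show, in topological order, that $R(v)$ and $R'(v)$ are equivalent. By induction, $A(v)$ and $A'(v)$ are equivalent.

Take $u\in R'(v)$. There is an $a\in A(v)$ with $a\le u$, and so $a_1\le U_1(v)$. If $a_2\le U_2(v)$, then $a\in R(v)$. Otherwise $u_2>U_2(v)$ and $u_1\ge\theta(v)$, so $u$ is at least a member of $R(v)$ that attains $\theta(v)$.

Conversely, take $u\in R(v)$, and choose $a\in A'(v)$ with $a\le u$. Waiting produces the pair $(\max\{a_1,\theta(v)\},a_2)$, which belongs to $R'(v)$ and is at most $u$. This completes the induction.

We can now compute the thresholds in topological order. Once they are known for all nodes before $v$, apply Lemma 1 to the modified network on those nodes, with sink $v$ and sink limits $(x,U_2(v))$. For $x\le U_1(v)$, the equivalence of $A(v)$ and $A'(v)$ shows that the answer is yes exactly when $R(v)$ is nonempty and $\theta(v)\le x$. Binary search gives $\theta(v)$ or shows that $R(v)$ is empty. Only one threshold per node has to be stored. □

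The dynamic program of Lawler and Moore is a network of this kind. Take the jobs in order of due date. Each job consumes either its processing time, which is monitored against the due dates, or its weight. Binary search on the total weight gives the following result.

**COROLLARY 1.** *For positive integer data, the weighted number of late jobs on one machine can be minimized in polynomial space, and in time polynomial in the input size, the total processing time, and the total weight.*

We turn to the makespan. By binary search, as in [Lenstra, Shmoys, and Tardos 1987], it is enough to handle a given integer target $T$. We must either produce a schedule of makespan at most $(1+\epsilon)T$, or establish that none has makespan at most $T$.

Suppose first that there are no release dates. Let

$$\rho=\epsilon T/n,\qquad p'_{ij}=\lfloor p_{ij}/\rho\rfloor,\qquad W=n/\epsilon.$$

Take nodes $0,\dots,n$ and one resource per machine. Whenever $p'_{ij}\le W$, include an arc from $j-1$ to $j$ that consumes $p'_{ij}$ units of resource $i$. All sink limits are $W$, and no resource is monitored. A schedule of makespan at most $T$ gives a feasible path. Conversely, a feasible path gives loads of at most $\rho(W+n)=(1+\epsilon)T$. Thus Theorem 2 provides the required procedure.

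The usual separation into large and small jobs removes $n$ from the base of the exponential. We use the rounding theorem of Lenstra, Shmoys, and Tardos: if the jobs have a fractional assignment with loads at most $b_i$ that uses only pairs with $p_{ij}\le\theta$, then an integral assignment with loads at most $b_i+\theta$ can be found in polynomial time.

Let $q_j=\min_i p_{ij}$, and answer no if $\sum_jq_j>mT$. Call job $j$ *large* if $q_j>\epsilon^2T/m$, and *small* otherwise. There are at most $m^2/\epsilon^2$ large jobs. In a schedule of makespan at most $T$, at most $m/\epsilon$ jobs take longer than $\epsilon T$. Move the small ones among them to their fastest machines. This adds at most $\epsilon T$ to any load, and afterwards every small job takes at most $\epsilon T$.

Let $w_i$ be the load of the large jobs on machine $i$, rounded up to a multiple of $\epsilon T$. We try all $(1+1/\epsilon)^m$ possible vectors $w$. For the correct one, the network procedure on the large jobs alone, with limits corresponding to $w$, finds loads of at most $w_i+\epsilon T$. The rounding theorem assigns the small jobs, with $b_i=(1+2\epsilon)T-w_i$ and $\theta=\epsilon T$. The combined makespan is at most $(1+4\epsilon)T$. After rescaling $\epsilon$, we have the following answer to their question.

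**THEOREM 3.** *Makespan minimization on unrelated machines without release dates has a space-efficient scheme. Its running time can be bounded by either $(3n^2/\epsilon)^{(1+\delta)m}$ or $(2m/\epsilon)^{O(m)}$, multiplied by a polynomial in the input size and $\log(1/\epsilon)$.*

Now allow release dates. Reversing time turns the target $T$ into deadlines $d_j=T-r_j$. Answer no if any of them is negative, and otherwise number the jobs so that $d_1\le\dots\le d_n$. An assignment can meet all deadlines exactly when, for every $j$, the jobs $1,\dots,j$ put a load of at most $d_j$ on each machine.

Use the same network as before, but monitor every resource, with limit $\lfloor d_j/\rho\rfloor$ at node $j$. A schedule that meets the deadlines gives a feasible path. A feasible path gives a schedule that misses each deadline by at most $n\rho=\epsilon T$. Reversing this schedule from time $(1+\epsilon)T$ respects all release dates. For $m=2$, Theorem 2 applies.

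**THEOREM 4.** *Makespan minimization on two unrelated machines with arbitrary release dates has a space-efficient scheme. Its running time is $(1/\epsilon)^{2+2\delta}$ times a polynomial in the input size and $\log(1/\epsilon)$.*

These schemes round every resource. They do not give a space-efficient scheme for the knapsack problem, where the capacity must be respected exactly. We leave that question open.

## 4. LIMITS TO SPACE EFFICIENCY

The following problem is a plain form of dynamic programming with states of $O(s)$ bits.

LAYERED SATISFIABILITY
*Instance:* Sets $F_1,\dots,F_\tau$, called layers, of at most $s$ clauses each. A clause has at most three literals. Every variable occurs in one layer or in two consecutive layers.
*Question:* Can all clauses be satisfied simultaneously?

A table of size $2^{O(s)}$ solves this problem in time $2^{O(s)}\tau^{O(1)}$. We shall compare scheduling with the statement that the table is unnecessary:

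**(S)** *Layered satisfiability can be decided by one algorithm in time $2^{O(s)}\tau^{O(1)}$ and space $(s\tau)^{O(1)}$.*

We pass through an intermediate problem.

CHAIN PACKING
*Instance:* Bins $1,\dots,\tau$ with nonnegative integer capacities $b_t$, and items with positive integer sizes $h_j$. Each item is allowed in one bin or in two consecutive bins.
*Question:* Can every bin be filled exactly with allowed items, using each item at most once?

**LEMMA 2.** *Layered satisfiability reduces in polynomial time to chain packing with $\tau$ bins, $O(s\tau)$ items, and numbers below $10^{19s}$.*

*Proof.* We use the customary decimal encoding for subset sum. Give each variable $x$ three digit positions, called its selector, its rail $0$, and its rail $1$. Take these from one pool of $9s$ positions if $x$ first occurs in an odd layer, and from a second such pool otherwise. This can be done so that the variables in any one layer have disjoint positions. Another $s$ positions serve for the clauses of each layer.

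The capacity of bin $t$ has digit $3$ at each clause of $F_t$ and digit $1$ at each selector of its variables. It also has digit $1$ at both rails of each variable that $F_t$ shares with another layer. Its other digits are zero. The items are as follows.

- Each clause of $F_t$ has two items, allowed only in bin $t$, with a single $1$ at that clause.
- Each variable $x$ of $F_t$ and each value $v\in\{0,1\}$ have an item allowed only in bin $t$. It has a $1$ at the selector of $x$ and at each clause of $F_t$ satisfied by $x=v$. If $x$ is shared, the item also has a $1$ at rail $v$ when $F_t$ is the earlier layer, and at rail $1-v$ when $F_t$ is the later layer.
- Each shared variable has two rail items, allowed in both of its bins. They have a single $1$, at rail $0$ and rail $1$ respectively.

The items allowed in a bin sum to at most $5$ in each position, so there are no carries. Filling bin $t$ amounts to choosing a satisfying assignment of $F_t$ and supplying the missing rails. If a shared variable has value $v$ in its earlier bin and $v'$ in its later bin, these bins need rail items $1-v$ and $v'$. The two items are distinct exactly when $v=v'$. □

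**LEMMA 3.** *Consider a chain packing instance with $\nu$ items, $\tau$ bins, and numbers at most $H$. In polynomial time we can construct jobs with deadlines that can be scheduled on three identical machines if and only if a packing exists. All processing times and deadlines are at most $(2\nu\tau H)^{O(1)}$.*

*Proof.* The odd bins will belong to machine 1 and the even bins to machine 2. Machine 3 will receive the unused items. Deadlines can bound only cumulative loads, and only from above. We shall force equality by keeping a weighted sum in the low-order digits of the processing times.

Put $\mu_t=\tau+1-t$ for $1\le t\le\tau$, and $\mu_t=0$ for $t>\tau$. For $i\in\{1,2\}$, item $j$ is allowed in at most one bin of machine $i$. Let $c_i(j)=\mu_th_j$ if $t$ is such a bin, and let $c_i(j)=0$ if there is none. Put

$$Z=1+\sum_j\big(c_1(j)+c_2(j)\big).$$

Each *ordinary* job has six attributes $c_1,c_2,o_1,o_2,h,\sigma$. Its processing time is

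$$c_1+c_2R+o_1R^2+o_2R^3+hR^4+\sigma M,\tag{3}$$

where $R$ and $M$ are specified below. We say that machine $i$ *owns* the job if $o_i=1$. Attributes that are not mentioned are zero. There are four kinds of ordinary jobs.

- An *item job* for item $j$ has attributes $c_1(j)$, $c_2(j)$, and $h_j$. If the item is allowed in only one bin, the machine of that bin owns the job.
- The *separators* are $S_0,\dots,S_\tau$. Machine 1 owns those with odd index, and machine 2 owns the others. The job $S_0$ has $\sigma=1$, and the rest have $\sigma=2$.
- For each $i\in\{1,2\}$ and each power of two up to $Z$, machine $i$ owns a *correction job* whose attribute $c_{3-i}$ is that power.
- Machine $i$ owns $G_i$ *padding jobs*, where $G_i$ is the number of jobs of the first three kinds that it owns.

The *quota* of machine $i\in\{1,2\}$ prescribes the following attribute totals, with sums taken over the bins of that machine:

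$$c_i=\sum_t\mu_tb_t,\qquad c_{3-i}=Z,\qquad o_i=G_i,\qquad o_{3-i}=0,\qquad h=\sum_tb_t.$$

Its value of $\sigma$ is the total over the separators that the machine owns. Let $R$ be the least integer that exceeds, for each of the first four attributes, the total over all ordinary jobs and the values in both quotas. Set

$$M=2R^4\Big(1+\sum_jh_j+\sum_{t=1}^{\tau}b_t\Big).$$

The first five terms of (3), summed over all ordinary jobs, come to less than $M/2$.

Let $\Lambda_i$ be the value of (3) at the quota of machine $i$. Let $P$ be the total processing time of the ordinary jobs, and put $\Lambda_3=P-\Lambda_1-\Lambda_2$. The terms in $M$ cancel, so $\Lambda_3<M/2$. As shown below, a packing yields disjoint sets of jobs that meet the two quotas. If $\Lambda_3<0$, we may therefore output a fixed infeasible instance. Otherwise put $T=2P+1$, and add three *closing jobs* of lengths $T-\Lambda_1$, $T-\Lambda_2$, and $T-\Lambda_3$.

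Write $\beta_t=b_t+b_{t-2}+\cdots$, with $\beta_0=0$. The deadlines are as follows.

- An item job whose first allowed bin is $t$ has deadline $(t+\tfrac12)M$.
- The separator $S_t$ has deadline $(t+1)M+(\beta_t+1)R^4-1$.
- All other jobs have deadline $T$.

No deadline exceeds $T$, and all numbers have the claimed size.

Suppose that a packing exists. Start machine 2 with $S_0$. On machines 1 and 2, process the bins in increasing order, following the items of bin $t$ by $S_t$. Then add correction jobs to bring $c_{3-i}$ up to $Z$, and padding jobs to bring $o_i$ up to $G_i$. Both machines now meet their quotas. Machine 3 processes the remaining ordinary jobs, and finishes them before time $M/2$. Each machine ends with its closing job at time $T$.

The separators $S_t,S_{t-2},\dots$ have total $\sigma=t+1$. Hence $S_t$ ends at $(t+1)M+\beta_tR^4$ plus an amount less than $R^4$, and it meets its deadline. An item in bin $t$ ends before $(t-\tfrac12)M$. Its first allowed bin is at least $t-1$, so it meets its deadline too.

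Conversely, suppose that all deadlines are met. The total processing time is $3T$, so every machine has load exactly $T$. Each closing job is longer than $T/2$, and we may number the machines according to their closing jobs. The ordinary jobs on machine $i$ then have total length $\Lambda_i$.

For $i\in\{1,2\}$, reduction modulo $R^4$ shows that the first four attribute totals equal the quota. In particular, machine $i$ has no job owned by machine $3-i$. Machine 3 has no separator, since $\Lambda_3<M$. Every separator is therefore on its owner, and every item job on machine $i$ has an allowed bin of that machine. Put the item in this bin.

Let $f_t$ be the resulting fill of bin $t$, and let $\varphi_t=f_t+f_{t-2}+\cdots$. The separators $S_t,S_{t-2},\dots$ and the items in bins $t,t-2,\dots$ are all on one machine, and all end by the deadline of $S_t$. This gives $\varphi_t\le\beta_t$. On the other hand, the quota for $c_i$ gives

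$$0=\sum_t\mu_t(b_t-f_t)=\sum_t(\mu_t-\mu_{t+2})(\beta_t-\varphi_t),$$

where the sums range over the bins of machine $i$. Each coefficient $\mu_t-\mu_{t+2}$ is positive. Thus $\varphi_t=\beta_t$ for all $t$, and every bin is filled exactly. □

**LEMMA 4.** *If (S) holds, then for arbitrary $g$ and $d$ the resource network problem can be solved in time $(N(2W)^d)^{O(1)}$ and in space polynomial in $N$, $d$, and $\log W$.*

*Proof.* List the arcs so that every path uses them in the listed order. A state consists of a node and $d$ consumptions of at most $W$, written in binary. Create one layer for each arc. The layer says that the next state either equals the previous one, or is obtained by traversing that arc within the limits at its head.

Addition and comparison have circuits of linear size. With auxiliary variables for the gates, a layer therefore needs $s=O(d\log 2W+\log 2N)$ clauses. Unit clauses fix the initial state and the final node. Statement (S) decides whether a feasible path exists, and deleting arcs one at a time produces it. □

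**THEOREM 5.** *The following are equivalent.*

*(a) Statement (S) holds.*

*(b) For some $m\ge3$, makespan minimization with release dates on $m$ identical machines has a space-efficient scheme.*

*(c) For every $m$, makespan minimization with release dates on $m$ unrelated machines has a space-efficient scheme.*

*Proof.* Lemma 4, applied to the network constructed before Theorem 4, shows that (a) implies (c). Clearly (c) implies (b).

Assume (b), and apply Lemmas 2 and 3 to a layered formula. The resulting instance has size $(s\tau)^{O(1)}$ and largest deadline $T=2^{O(s)}\tau^{O(1)}$. Add $m-3$ jobs with length and deadline $T$, each of which must occupy a machine alone. Replace every deadline $d_j$ by the release date $T-d_j$. The formula is satisfiable exactly when the optimum makespan is at most $T$. The optimum is an integer, so the scheme with $\epsilon=1/(2T)$ decides this question. Its time and space are those required in (S). □

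Pilipczuk and Wrochna [2018] conjecture that the longest common subsequence problem, for $k$ strings of total length $N$, cannot be solved simultaneously in time $N^{f(k)}$ and space $f(k)N^{O(1)}$ for any computable $f$. Bodlaender, Groenland, Nederlof, and Swennenhuis [2021] call this the *slice-wise polynomial space conjecture*.

**COROLLARY 2.** *If the slice-wise polynomial space conjecture holds, then makespan minimization with release dates on $m$ machines, identical or unrelated, has a space-efficient scheme if and only if $m\le2$.*

*Proof.* The case $m=1$ is solved by sorting. By Theorems 4 and 5, it remains to show that (S) contradicts the conjecture.

A nondeterministic Turing machine can verify a common subsequence of a given length in polynomial time with $O(k\log N)$ work space. At polynomial cost, its input head can be made to sweep the input in a fixed pattern. The symbol under that head is then known in advance at every step. The usual tableau formula has one layer per step, with $O(k\log N)$ clauses in each layer. Statement (S) would decide this formula in time $N^{O(k)}$ and polynomial space. □

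## 5. RESTRICTED RELEASE DATES AND RESOURCES

The reduction of Section 4 uses many different release dates. When there are few, Theorem 2 can be combined with Savitch's recursion.

**THEOREM 6.** *On $m$ unrelated machines with $k$ distinct release dates, a schedule within a factor $1+\epsilon$ of the minimum makespan can be found in space polynomial in the input size and $\log(1/\epsilon)$. The time is $(2n/\epsilon)^{O(m\log 2k)}$ times a polynomial in the input size. In particular, the scheme is space-efficient for fixed $k$.*

*Proof.* In the network for a target $T$, divide the jobs into $k$ groups of equal deadline. A feasible path exists exactly when there are vectors

$$0=w_0\le w_1\le\dots\le w_k\qquad\text{in }\{0,\dots,W\}^m$$

such that, for each $l$, the vector $w_l$ respects the limit of group $l$, and that group can be assigned with rounded loads at most $w_l-w_{l-1}$. Theorem 2 checks the second condition with no monitored resources.

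Try every value of $w_k$. For given end vectors, try every value of the middle vector and recurse on the two halves. The recursion has depth $\lceil\log_2k\rceil$ and makes $(W+1)^{O(m\log 2k)}$ checks. It stores only polynomially many vectors, and it can return the assignments that it finds. □

Finally, Theorem 2 covers all the resource networks that can be handled without proving (S).

**THEOREM 7.** *Fix $d\ge1$ and $0\le g\le d$. Consider solving the resource network problem in time polynomial in $N$ and $W$, and in space polynomial in $N$ and $\log W$. This is possible if $g\le1$ or $d\le2$. In every other case, it is possible if and only if (S) holds.*

*Proof.* Theorem 2 and Lemma 4 give the algorithms. For the converse it suffices to treat $g=2$ and $d=3$, since unused resources and redundant limits can be added.

Represent the instance of Lemma 3 as a network without rounding. The jobs are taken in order of deadline, and each machine is a resource. Allow closing job $i$ to consume only resource $i$. Monitor resources 1 and 2, and limit resource 3 only at the sink, by $T$.

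A packing still gives a feasible path. The converse argument in Lemma 3 used only the total load of machine 3, so a feasible path still gives a packing. Since $N=(s\tau)^{O(1)}$ and $W=2^{O(s)}\tau^{O(1)}$, an algorithm with the stated bounds proves (S). □

## REFERENCES

E. ALLENDER, S. CHEN, T. LOU, P.A. PAPAKONSTANTINOU, B. TANG (2014). Width-parameterized SAT: time-space tradeoffs. *Theory Comput. 10*, 297-339.

H.L. BODLAENDER, C. GROENLAND, J. NEDERLOF, C.M.F. SWENNENHUIS (2021). Parameterized problems complete for nondeterministic FPT time and logarithmic space. *Proc. 62nd IEEE Symp. Foundations of Computer Science*.

K. BRINGMANN (2017). A near-linear pseudopolynomial time algorithm for subset sum. *Proc. 28th ACM-SIAM Symp. Discrete Algorithms*.

K. BRINGMANN, A. DÜRR, K. WĘGRZYCKI (2026). Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.

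W. CZERWIŃSKI, Ł. ORLIKOWSKI (2021). Reachability in vector addition systems is Ackermann-complete. *Proc. 62nd IEEE Symp. Foundations of Computer Science*.

E. HOROWITZ, S. SAHNI (1976). Exact and approximate algorithms for scheduling nonidentical processors. *J. Assoc. Comput. Mach. 23*, 317-327.

K. JANSEN, M. MASTROLILLI (2010). *Scheduling Unrelated Parallel Machines: Linear Programming Strikes Back*. Technical report, University of Kiel.

K. JANSEN, L. PORKOLAB (2001). Improved approximation schemes for scheduling unrelated parallel machines. *Math. Oper. Res. 26*, 324-338.

C. JIN, N. VYAS, R. WILLIAMS (2021). Fast low-space algorithms for subset sum. *Proc. 32nd ACM-SIAM Symp. Discrete Algorithms*.

D.M. KANE (2010). Unary subset-sum is in logspace. arXiv:1012.1336.

E.L. LAWLER, J.M. MOORE (1969). A functional equation and its application to resource allocation and sequencing problems. *Management Sci. 16*, 77-84.

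J.K. LENSTRA, D.B. SHMOYS, É. TARDOS (1987). Approximation algorithms for scheduling unrelated parallel machines. *Proc. 28th IEEE Symp. Foundations of Computer Science*, 217-224.

D. LOKSHTANOV, J. NEDERLOF (2010). Saving space by algebraization. *Proc. 42nd ACM Symp. Theory of Computing*, 321-330.

J. NEDERLOF, E.J. VAN LEEUWEN, R. VAN DER ZWAAN (2012). Reducing a target interval to a few exact queries. *Proc. 37th Symp. Mathematical Foundations of Computer Science*.

M. PILIPCZUK, M. WROCHNA (2018). On space efficiency of algorithms working on structural decompositions of graphs. *ACM Trans. Comput. Theory 9*, Article 18.

K. REINHARDT (2008). Reachability in Petri nets with inhibitor arcs. *Electron. Notes Theor. Comput. Sci. 223*, 239-264.

L. ROHWEDDER, K. WĘGRZYCKI (2025). Space-efficient algorithm for integer programming with few constraints. *Proc. 26th Conf. Integer Programming and Combinatorial Optimization*.

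W.J. SAVITCH (1970). Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci. 4*, 177-192.

G.J. WOEGINGER (2000). When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput. 12*, 57-74.
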